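# OPTIONAL Alone: SPARQL Equivalence Is Undecidable, but Validity of Projection-Free Rewriting Rules Is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A SPARQL optimizer replaces expressions by equivalent ones, usually by applying rewriting rules. We determine how far the correctness of such steps can be decided. We (a) prove that equivalence is undecidable for expressions built from triple patterns with OPTIONAL alone, even over six variables; (b) find the nesting depth of OPTIONAL at which equivalence becomes undecidable when AND is available; (c) show that it is nevertheless decidable whether a projection-free rule of SPARQL Algebra holds for arbitrary operands. This last problem is ExpTime-complete under both set and bag semantics. Under set semantics it is also ExpTime-complete for UNION-free rules over UNION-free operands, but undecidable over basic graph patterns. All lower bounds for rules need only OPTIONAL. The upper bound for arbitrary operands rests on a homomorphism theorem that admits filters and arbitrarily nested negation.

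## 1 Introduction

SPARQL is the standard query language for RDF. Its expressions combine triple patterns with the operators AND, FILTER, OPTIONAL and UNION, and they are evaluated in an algebra of sets of partial mappings [15]. Schmidt, Meier and Lausen [20] showed that OPTIONAL alone makes evaluation PSpace-complete. They also collected rewriting rules for the algebra, some valid for all operands and some only for operands without UNION and projection. Their counterexample to a previously published rule shows how easily such rules go wrong.

An optimizer needs the answer to two further questions. Can one decide whether two expressions are equivalent? Can one decide whether a proposed rule is correct?

For the full language the first answer is negative, because SPARQL can express Relational Algebra [1]. With suitable filters even satisfiability is undecidable, although it is decidable without them [21]. Equivalence is decidable for well-designed [14] and weakly well-designed expressions [12], which restrict how variables are shared. Pichler and Skritek [16] obtained undecidability results for well-designed queries with projection. Closest to our first result, Kaminski and Kostylev [13] proved that subsumption, a different relation, is undecidable for OPTIONAL over basic graph patterns. We show that equivalence is undecidable with no filter, UNION, projection or AND at all.

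The second question has been treated one rule at a time [2, 15, 20]. Geerts et al. [7] characterize the annotation structures that satisfy a chosen list of rules. Santocanale [19] decides the identities of natural join and inner union, a signature without negation. We give a decision procedure for all rules of the projection-free algebra over arbitrary operands. It extends the homomorphism criteria for conjunctive queries and their unions [5, 6, 18] to nested negation. Its correctness proof uses tree-like models and the finite model property, both known from guarded logics [8, 11].

Decidability depends on the loose schema of SPARQL, which [20] identifies as a basic difference from Relational Algebra. If each operand must have a fixed schema, as basic graph patterns do, validity becomes undecidable.

Our contributions are the following.

- Equivalence of OPTIONAL-only expressions is undecidable. Hence no effective rewriting system derives exactly their equivalences.
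- With all operators available, equivalence is decidable exactly up to OPTIONAL-depth one for expressions, and exactly at depth zero for SELECT queries under set semantics.
- Validity of projection-free rules over arbitrary operands is ExpTime-complete, for sets and for bags.
- Under set semantics, validity is ExpTime-complete for the union- and projection-free algebra $\mathbb A^-$ of [20], and undecidable over basic graph patterns.

**Structure.** Section 2 fixes notation. Section 3 treats equivalence, Section 4 treats rules, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

**SPARQL Algebra.** We use the definitions of [20]. A *mapping* is a finite partial function from variables to RDF terms. Two mappings are *compatible* if they agree on their common variables. We say that $\nu$ *contains* $\mu$ if $\mu\subseteq\nu$. For mapping sets $\Omega,\Omega'$:

- $\Omega\bowtie\Omega'$ consists of the unions of compatible $\mu\in\Omega$ and $\mu'\in\Omega'$.
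- $\Omega\setminus\Omega'$ consists of the $\mu\in\Omega$ compatible with no member of $\Omega'$.
- $\Omega\rhd\Omega':=(\Omega\bowtie\Omega')\cup(\Omega\setminus\Omega')$ is the **left outer join**. Chains of $\rhd$ associate to the left.
- $\sigma_R(\Omega)$ consists of the members that satisfy $R$, a Boolean combination of atoms $\mathit{bnd}(?x)$, $?x=c$ and $?x=?y$. An equality with an unbound variable is false.

Semantics is set-based unless stated otherwise. Under bag semantics, $\cup$ adds multiplicities, $\bowtie$ sums their products over compatible pairs, and $\setminus$ and $\sigma_R$ keep the multiplicities of the surviving mappings.

**Expressions and Queries.** A *document* is a finite set of RDF triples. A triple pattern returns the mappings on its variables that turn it into a triple of the document. *Expressions* combine triple patterns by AND, UNION, OPT and FILTER, evaluated as $\bowtie$, $\cup$, $\rhd$ and $\sigma$. A *query* $\mathrm{SELECT}_S(Q)$ restricts the results of $Q$ to the variables in $S$. We call the members of a result its *answers*.

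Fragments are named by their operators, so $\mathcal O$ allows only OPT and $\mathcal{AO}$ allows AND and OPT. The *OPT-rank* is the largest number of OPT operators on a branch of the syntax tree.

**Rules.** *Terms* are built from *placeholders* $A,B,\dots$ by $\bowtie,\cup,\setminus,\rhd$ and $\sigma_R$. A *rule* $s\equiv t$ is a pair of terms. An *assignment* gives each placeholder a finite mapping set. It is

- *separated* if any two distinct mappings in the same operand are incompatible;
- *uniform* if all mappings in the same operand have the same domain.

Uniform assignments are separated. Under a separated assignment, distinct answers of a $\cup$-free term are incompatible. This is the *incompatibility property*, and the induction in [20, Proposition 1] proves it.

A rule is *valid* over a class of assignments if its sides agree under each of them.

**Proposition 1.** A rule is valid over all, separated, or uniform assignments, respectively, iff it yields an equivalence whenever its placeholders are replaced by arbitrary, UNION-free, or AND-only expressions, respectively. □

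## 3 SPARQL Equivalence

We consider the following problem.

> EQUIVALENCE: given two expressions or two queries, do they have the same answers on every document?

**Theorem 1.** EQUIVALENCE is undecidable for $\mathcal O$. This holds even for pairs of the form $Q$ and $Q\ \mathrm{OPT}\ Q'$ that use six variables in total, none in predicate position. □

Thus one cannot even decide whether the last optional clause of an expression can be dropped.

The hardness proofs for evaluation [15, 20] mark unwanted answers with a flag variable, and we borrow this idea. There, however, the reduction supplies the document. Here the document is arbitrary, and there is no projection to hide auxiliary bindings. We therefore build two expressions that can differ only on one answer of their leftmost triple pattern. That answer survives only if the document encodes a periodic tiling.

Next we bound the nesting depth.

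**Theorem 2.** EQUIVALENCE is

1. decidable for expressions of OPT-rank at most 1, and for OPT-free queries;
2. undecidable for $\mathcal{AO}$-expressions of OPT-rank 2;
3. undecidable for queries $\mathrm{SELECT}_S(Q_1\ \mathrm{OPT}\ Q_2)$ with AND-only $Q_1,Q_2$. □

The queries in part 3 are well-designed. To our knowledge, the undecidability of equivalence in [16] uses UNION as well as projection. Part 3 needs no UNION and only one OPT.

**Corollary 1.** For a fragment given by a subset of AND, FILTER, OPT and UNION, with or without SELECT, EQUIVALENCE is decidable iff OPT is absent. If OPT is present, the equivalent pairs are not recursively enumerable. □

The last statement follows because inequivalent pairs can be enumerated by trying all documents.

## 4 Rewriting Rules

Fix a rule. Let $V_0$ and $C_0$ be the variables and constants in its filters. Two mappings have the same *type* if they satisfy the same atomic conditions over $V_0$ and $C_0$. A type has a domain within $V_0$ and can be restricted to subsets of that domain. For a rule without filters there is only one type.

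We first describe the ways in which a term can produce an answer.

**Definition 1.** A *sort* is a pair $(A,D)$ of a placeholder and a set $D\subseteq V_0$. A *monomial* $m$ consists of

- a finite nonempty set $L(m)$ of *leaves*, each with a sort;
- a type $\tau(m)$, whose domain is the union of the sets $D$ of its leaves;
- finitely many *guards* $(S,t)$, where $\emptyset\ne S\subseteq L(m)$ and $t$ is a term.

The *restriction* $m|S$ keeps the leaves in $S$, the type on their variables, and the guards $(S',t)$ with $S'\subseteq S$. A *product* of $m$ and $n$ is the disjoint union of their leaves and guards, with a type that restricts to both $\tau(m)$ and $\tau(n)$. □

A leaf stands for a mapping taken from an operand. A guard $(S,t)$ demands that the union of the mappings in $S$ be compatible with no answer of $t$.

**Definition 2.** The list $\mathrm{Mon}(t)$, which may have repetitions, is defined recursively.

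- $\mathrm{Mon}(A)$ has, for each type $\tau$, a monomial of type $\tau$ with one leaf of sort $(A,\mathrm{dom}\,\tau)$ and no guard.
- $\mathrm{Mon}(s\cup t)$ concatenates $\mathrm{Mon}(s)$ and $\mathrm{Mon}(t)$.
- $\mathrm{Mon}(s\bowtie t)$ lists all products of a member of $\mathrm{Mon}(s)$ and a member of $\mathrm{Mon}(t)$.
- $\mathrm{Mon}(s\setminus t)$ adds the guard $(L(m),t)$ to each $m\in\mathrm{Mon}(s)$.
- $\mathrm{Mon}(s\rhd t)$ concatenates the previous two lists.
- $\mathrm{Mon}(\sigma_R(s))$ keeps the members of $\mathrm{Mon}(s)$ whose type satisfies $R$. □

**Definition 3.** The following notions are defined simultaneously, as a least fixed point.

- $m$ *excludes* $t$ if every product of $m$ with a member of $\mathrm{Mon}(t)$ is refuted.
- A sort-preserving map $g:L(n)\to L(m)$ is a *homomorphism* if $\tau(n)$ is a restriction of $\tau(m)$ and $m|g(S)$ excludes $t$ for every guard $(S,t)$ of $n$.
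- $m$ is *refuted* if it has a guard $(S,t)$ such that some member of $\mathrm{Mon}(t)$ has a homomorphism into $m$.

We say that $n$ *covers* $m$ if there is a surjective homomorphism from $n$ to $m$. □

**Theorem 3.** Let $s,t$ be terms.

1. $s\subseteq t$ holds under all assignments iff every unrefuted member of $\mathrm{Mon}(s)$ is covered by a member of $\mathrm{Mon}(t)$.
2. $s\equiv t$ holds for all finite bags iff there is a bijection between the unrefuted entries of the two lists that pairs monomials covering each other. □

**Example 1.** The rule $A\setminus(B\setminus A)\equiv A$ is valid. The monomial of $A\bowtie(B\setminus A)$ has a guard with term $A$ and also a leaf for $A$, so it is refuted. Hence the monomial of $A$ excludes $B\setminus A$.

In contrast, $A\equiv(A\setminus B)\cup(A\setminus(A\setminus B))$ fails, since the monomial of $A$ excludes neither $B$ nor $A\setminus B$. This rule does hold over separated assignments. □

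Our main results on rules are the following.

**Theorem 4.** Validity of rules over all assignments is ExpTime-complete, under set semantics and under bag semantics. Hardness holds for rules that use only $\rhd$. □

**Theorem 5.** Validity of $\cup$-free rules over separated assignments is ExpTime-complete. Hardness holds for rules that use only $\rhd$. □

**Theorem 6.** Validity over uniform assignments is undecidable, even for rules that use only $\rhd$. □

One property explains the jump from Theorem 5 to Theorem 6. Take $x,x'$ from one uniform operand and $y,y'$ from another. If the pairs $(x',y)$, $(x,y)$ and $(x,y')$ are compatible, then so is $(x',y')$. This turns two chains into a grid. Separated operands need not have this property, and tree-like counterexamples suffice for them.

## 5 Conclusion

OPTIONAL alone is responsible for the hardness of SPARQL optimization, as it is for evaluation. No optimizer can recognize all equivalences of OPTIONAL-only expressions. Its projection-free rules can still be verified automatically if they are meant for arbitrary operands, or if both the rules and their operands are UNION-free.

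We have not treated projection inside rules or the additional operators of SPARQL 1.1. We also leave open the exact complexity of rules with UNION over separated assignments.

## A Proofs of the Equivalence Results

### A.1 Stating Constraints with OPT

Every answer of $a\rhd b$ contains an answer of $a$, and every answer of $a$ is contained in an answer of $a\rhd b$. We use both facts without mention.

Fix placeholders $Z$ and $F$. Let $p,s_1,\dots,s_k$ be $\rhd$-only terms, with $Z$ not occurring in $p$. We call $p$ the *start term* and the $s_i$ the *constraints*. Put
$$U:=Z\rhd(s_1\rhd F\rhd p)\rhd\dots\rhd(s_k\rhd F\rhd p).$$

A *root* is an answer $\zeta$ of $Z$ that is compatible with an answer of $p$ and is contained in no answer of any constraint. A mapping is *decided* if it contains an answer of $p$ or is compatible with none.

**Lemma 1.**

1. If an assignment has no root, all answers of $U$ are decided. If it is also separated, then $U\rhd p$ and $U$ agree.
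2. Suppose an answer $\zeta$ of $Z$ is not decided and is compatible with no answer of any $s_i\rhd F$. Then $\zeta$ is an answer of $U$ but not of $U\rhd p$.

*Proof.* (1) Every answer of $s_i\rhd F\rhd p$ is decided, and so is every extension of a decided mapping. An answer of $U$ either contains an answer of one of these terms, or is an answer $\zeta$ of $Z$ compatible with none of their answers. In the latter case no answer of any $s_i$ contains $\zeta$. Since $\zeta$ is not a root, it is compatible with no answer of $p$.

Now let the assignment be separated. If $\mu$ contains an answer of $p$, that is the only answer of $p$ compatible with $\mu$. Hence the outer join with $p$ leaves each decided mapping unchanged.

(2) The mapping $\zeta$ passes each outer join in $U$ unchanged. All answers of $U\rhd p$ are decided. □

We use two kinds of constraints repeatedly:
$$\mathrm{ban}(a):=a\rhd Z,\qquad \mathrm{tot}(a,b):=a\rhd(b\rhd F)\rhd Z.$$

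**Lemma 2.** Let $\zeta$ be an answer of $Z$.

1. If no answer of $\mathrm{ban}(a)$ contains $\zeta$, then no answer of $a$ is compatible with $\zeta$.
2. If no answer of $\mathrm{tot}(a,b)$ contains $\zeta$, then every answer of $a\rhd b$ compatible with $\zeta$ lies in $a\bowtie b$.

*Proof.* An answer of $a$ compatible with $\zeta$ joins with it, which proves (1). For (2), every answer of $a\setminus b$ is an answer of $a\rhd(b\rhd F)$, so (1) applies. □

### A.2 OPT Alone (Theorems 1 and 6)

A tiling instance consists of tiles $1,\dots,d$ and sets of forbidden horizontal and vertical pairs. It is undecidable whether some torus $\mathbb Z_\pi\times\mathbb Z_\pi$ can be tiled without a forbidden pair [10].

**Construction.** Let $i,j\in\{0,1\}$ and $1\le k\le d$. We use placeholders $Z,F,G,H,X_i,Y_j,N_i,M_j,Q_{ijk}$ and the terms
$$\begin{aligned}
\mathit{hor}_i&:=X_i\rhd X_{1-i}\rhd(N_i\rhd F),\\
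\mathit{ver}_j&:=Y_j\rhd Y_{1-j}\rhd(M_j\rhd F),\\
\mathit{tile}_{ijk}&:=X_i\rhd Y_j\rhd(Q_{ijk}\rhd F).
\end{aligned}$$
The start term is $p:=\mathit{hor}_0\rhd\mathit{ver}_0\rhd G$. The constraints are the following, for all indices.

- **(T1)** $\mathrm{ban}(K\rhd F)$ for each $K$ among $N_i,M_j,Q_{ijk}$.
- **(T2)** $\mathrm{tot}(X_i,X_{1-i})$, $\mathrm{tot}(Y_j,Y_{1-j})$, $\mathrm{tot}(\mathit{hor}_0,\mathit{ver}_0)$ and $\mathrm{tot}(\mathit{hor}_0\rhd\mathit{ver}_0,G)$.
- **(T3)** $\mathit{hor}_i\rhd(Z\rhd G\rhd Y_0\rhd Y_1\rhd X_{1-i}\rhd\mathit{hor}_{1-i})$ and $\mathit{ver}_j\rhd(Z\rhd G\rhd X_0\rhd X_1\rhd Y_{1-j}\rhd\mathit{ver}_{1-j})$.
- **(T4)** $G\rhd\big(Z\rhd X_i\rhd Y_j\rhd(\mathit{tile}_{ij1}\rhd H)\rhd\dots\rhd(\mathit{tile}_{ijd}\rhd H)\big)$.
- **(T5)** $\mathit{hor}_i\rhd\mathit{tile}_{ijk}\rhd\mathit{tile}_{1-i,j,l}\rhd Z$ for each forbidden horizontal pair $(k,l)$, and $\mathit{ver}_j\rhd\mathit{tile}_{ijk}\rhd\mathit{tile}_{i,1-j,l}\rhd Z$ for each forbidden vertical pair $(k,l)$.

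**A root yields a tiling.** Let $\zeta$ be a root of a uniform assignment. We assume nothing about which variables the operands bind.

Apply Lemma 2, (T1) and (T2) to an answer of $p$ compatible with $\zeta$. We obtain answers $x_0,x_1,y_0,y_1,g$ of $X_0,X_1,Y_0,Y_1,G$, compatible with each other and with $\zeta$. Moreover, $x_0\cup x_1$ is an answer of $\mathit{hor}_0$ and $y_0\cup y_1$ is an answer of $\mathit{ver}_0$.

Put $\kappa:=\zeta\cup g\cup y_0\cup y_1$. Suppose $x_n\cup x_{n+1}$ is an answer of $\mathit{hor}_i$ compatible with $\kappa$, where $i=n\bmod 2$ and $x_{n+1}$ is an answer of $X_{1-i}$. Then $\kappa\cup x_{n+1}$ is compatible with some answer of $\mathit{hor}_{1-i}$. Otherwise $\kappa\cup x_n\cup x_{n+1}$ would be an answer of (T3) containing $\zeta$.

By (T1) and (T2), this answer of $\mathit{hor}_{1-i}$ is the union of an answer of $X_{1-i}$ and an answer $x_{n+2}$ of $X_i$. By uniformity the former equals $x_{n+1}$. Continuing, we get an infinite sequence $(x_n)$ whose members are compatible with $\zeta,g,y_0,y_1$. Symmetrically, we get a sequence $(y_m)$ whose members are compatible with $\zeta,g,x_0,x_1$.

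Let $i=n\bmod2$ and $j=m\bmod2$. On the variables shared by the operands $X_i$ and $Y_j$, the mapping $x_n$ agrees with $y_j$, which agrees with $x_i$, which agrees with $y_m$. So $x_n$ and $y_m$ are compatible.

Now $\zeta\cup x_n\cup y_m$ is compatible with an answer $\gamma$ of some $\mathit{tile}_{ijk}$. Otherwise its union with $g$ would be an answer of (T4). By (T1), $\gamma$ is an answer of $X_i\rhd Y_j$. By uniformity its $X_i$-part is $x_n$. As $x_n$ is compatible with $y_m$, the answer $\gamma$ lies in $X_i\bowtie Y_j$, and so $\gamma=x_n\cup y_m$.

Give position $(n,m)$ the least $k$ for which $x_n\cup y_m$ is an answer of $\mathit{tile}_{ijk}$. A forbidden pair would give an answer of (T5) containing $\zeta$, so there is none. The operands are finite. Hence $x_n=x_{n'}$ for some $n<n'$ of equal parity, and $y_m=y_{m'}$ for some $m<m'$ of equal parity. The block between these indices tiles a rectangular torus, and by repetition a square one.

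By Lemma 1, if no torus can be tiled, then $U\rhd p\equiv U$ is valid over uniform assignments.

**A tiling yields a counterexample.** Take a tiling with $\pi$ even and $\pi\ge4$. Use the variables $?x_0,?x_1,?y_0,?y_1,?f,?g$, and the following uniform assignment.

- $Z,F,G,H$ each have one mapping: $?f\mapsto0$, $?f\mapsto1$, $?g\mapsto0$ and $?g\mapsto1$, respectively.
- $X_i$ binds $?x_i$ to the residues of parity $i$, and $Y_j$ binds $?y_j$ to those of parity $j$.
- $N_i$ consists of the pairs in $X_i\bowtie X_{1-i}$ with $?x_{1-i}\ne{?x_i}+1$. The operand $M_j$ is analogous.
- $Q_{ijk}$ consists of the pairs in $X_i\bowtie Y_j$ whose position does not carry tile $k$.

Call a mapping *flagged* if it sends $?f$ to 1. Each of $\mathit{hor}_i$, $\mathit{ver}_j$ and $\mathit{tile}_{ijk}$ returns all pairs of the appropriate parities. A pair is unflagged exactly if it is a successor pair or, for $\mathit{tile}_{ijk}$, a position with tile $k$.

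No constraint has an answer with $?f\mapsto0$:

- In (T1) and (T2), all answers are flagged before the final $\rhd Z$.
- In the horizontal constraint (T3), the answers of the bracketed term have $?f\mapsto0$ and $?x_i={?x_{1-i}}+1$. A compatible answer of $\mathit{hor}_i$ would be unflagged, so $?x_{1-i}={?x_i}+1$. This is impossible for $\pi\ge4$. The vertical case is symmetric.
- In (T4), every answer of the bracketed term has $?g\mapsto1$, because every position has a tile. So the only answer of (T4) is $?g\mapsto0$.
- In (T5), an unflagged answer before the final $\rhd Z$ would exhibit a forbidden pair.

Hence, for each constraint $s$, all answers of $s\rhd F$ are flagged. The mapping $?f\mapsto0$ is compatible with an answer of $p$ and contains none. By Lemma 1, $U\rhd p$ and $U$ differ. This proves Theorem 6.

For Theorem 1, replace each placeholder $A$ by the triple pattern $(?a,p_A,c)$ or $(?a,p_A,?b)$ on the one or two variables it binds above. Here the $p_A$ are distinct IRIs and $c$ is an IRI. Every document induces a uniform assignment. The counterexample above is induced by a document, with residues read as IRIs. So the two resulting $\mathcal O$-expressions are equivalent iff no torus can be tiled. □

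### A.3 Bounded OPT-Rank (Theorem 2)

**Part 1.** For a set $T$ of RDF terms containing the constants of the input, let $D|T$ consist of the triples of $D$ over $T$. The answers of an OPT-free expression on $D|T$ are exactly its answers on $D$ with values in $T$.

Suppose $\mu$ distinguishes two expressions of rank at most 1 on $D$. Put the constants and the values of $\mu$ into $T$. For each restriction $\mu'$ of $\mu$ and each right operand of an OPT, add the values of one answer of that operand compatible with $\mu'$, if there is one.

By induction, a restriction of $\mu$ is an answer of a subexpression on $D$ iff it is one on $D|T$. So $D|T$ is a counterexample of computably bounded size. Up to renaming there are finitely many candidates to test.

For OPT-free queries, let $T$ consist of the constants and the values of one mapping that projects to the distinguishing answer.

**Setup for parts 2 and 3.** Given nonempty words $u_i,w_i$ for $0\le i\le n$, it is undecidable whether the equations $u_i=w_i$ with $i\ge1$ imply $u_0=w_0$ in all finite semigroups [9]. Assume the premises are closed under swapping sides, and regard letters as IRIs.

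A document satisfies *condition $i$* if the endpoints of every $u_i$-path are joined by a $w_i$-path. Call it *bad* if it satisfies conditions $1,\dots,n$ and violates condition 0.

A bad document refutes the implication in the finite semigroup of binary relations on its terms. Conversely, take a finite semigroup refuting the implication and adjoin a new identity $c_1$. Its right Cayley graph is bad, with the violation between $c_1$ and the value $c_2$ of $u_0$.

Let $W$ consist of $(c,f,c)$ and the triples $(c,a,c)$ for all letters $a$, where $c,f$ are new IRIs. The Cayley graph remains bad when $W$ is added. We also read $W$ as an AND-expression.

Let $B_i$ and $H_i$ be AND-expressions for a $u_i$-path and a $w_i$-path from $?x_i$ to $?y_i$, with all inner variables distinct. Let $B$ and $H$ be their respective conjunctions over $i\ge1$. On a document containing $W$, each $B_i$ has an answer. So conditions $1,\dots,n$ hold there iff every answer of $B$ is compatible with an answer of $H$. Below, juxtaposition denotes AND.

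**Part 3.** Compare
$$\mathrm{SELECT}_{\{?o\}}\big((W\,B)\ \mathrm{OPT}\ (H\,(c,f,?o))\big)$$
with the query obtained by adding $B_0$ to $B$ and $H_0$ to $H$.

Both are empty unless the document contains $W$. If it does, the loops at $c$ make both return all answers of $(c,f,?o)$. The first also returns the empty mapping iff one of conditions $1,\dots,n$ fails. The second does so iff one of conditions $0,\dots,n$ fails. Thus they differ exactly on the bad documents containing $W$.

**Part 2.** Obtain $B_0',H_0'$ from $B_0,H_0$ by replacing the endpoints with $c_1,c_2$. With a new IRI $g$, put
$$\begin{aligned}
P_1&:=(W\,B_0'\,(c,f,?v))\ \mathrm{OPT}\ \big((B\,(c,f,?z))\ \mathrm{OPT}\ (H\,(c,g,?v))\big),\\
P_2&:=W\ \mathrm{OPT}\ (H_0'\,(c,f,?z)).
\end{aligned}$$
The expressions $P_1P_2$ and $P_1P_2(c,f,?z)$ have rank 2. They differ on a document iff some answer of $P_1P_2$ leaves $?z$ unbound.

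Suppose there is such an answer. Then the document contains $W$, and there is a $u_0$-path but no $w_0$-path from $c_1$ to $c_2$. An answer of $B$ compatible with no answer of $H$ would give an answer of the inner OPT that leaves $?v$ unbound. That answer would extend every answer of the left side of $P_1$. So conditions $1,\dots,n$ hold, and the document is bad.

Conversely, take the bad Cayley graph together with $W$ and $(c,g,c_1)$. The two sides of $P_1$ always bind $?v$ differently, and the right side of $P_2$ is empty. So $P_1P_2$ has an answer without $?z$. □

## B Proofs of the Results on Rules

### B.1 Proof of Proposition 1

The three classes of expressions evaluate to arbitrary, separated and uniform operands, which gives one direction. For the other, take an assignment that violates the rule. For each mapping $\mu$ of each operand $A$, choose a new IRI $i_\mu$. Store the triple $(i_\mu,p_A,c)$ and the triples $(i_\mu,p_x,\mu(?x))$ for $?x\in\mathrm{dom}\,\mu$.

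An arbitrary operand is the UNION, over its mappings $\mu$, of the conjunction of $(i_\mu,p_A,c)$ and the patterns $(i_\mu,p_x,?x)$ for $?x\in\mathrm{dom}\,\mu$. An empty operand is given by an unmatched pattern.

For a separated operand, start with $(?\mathit{id}_A,p_A,c)$ and attach the patterns $(?\mathit{id}_A,p_x,?x)$ by OPT, one for each variable of the operand. For a uniform operand, attach them by AND. In these two cases the new variables $?\mathit{id}_A$ do not change compatibility. Forgetting them therefore commutes with all operators, and the two sides still differ. □

### B.2 Frames

A *frame* is a possibly infinite reflexive undirected graph. Each vertex $v$ carries a placeholder $A$ and a mapping $\mu_v$ with domain $D\subseteq V_0$, and so has a sort $(A,D)$. Adjacent vertices must carry compatible mappings. A frame is *separated* if distinct adjacent vertices carry different placeholders.

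*Cliques* are finite and nonempty. Two cliques are *compatible* if their union is a clique. Terms evaluate to sets of cliques:

- A placeholder returns the singletons of its vertices.
- $\cup,\bowtie,\setminus,\rhd$ are defined as for mappings.
- $\sigma_R$ keeps the cliques $K$ for which $\bigcup_{v\in K}\mu_v$ satisfies $R$.

Lemma 1(2) and Lemma 2 hold in frames, with the same proofs.

A *match* of a monomial $m$ is a sort-preserving map $h$ from $L(m)$ onto a clique of type $\tau(m)$ that respects every guard $(S,t)$. This means that $h(S)$ is compatible with no answer of $t$. By induction on $t$, its answers are the images of the matches of members of $\mathrm{Mon}(t)$. Under bag semantics, the multiplicity of a clique is the number of such matches with that image.

**Lemma 3.** An inclusion between terms holds under all (separated) assignments iff it holds in all finite (separated) frames. Likewise, a rule holds for all finite bags iff it holds with multiplicities in all finite frames.

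*Proof.* Given an assignment, create a vertex for each copy of each mapping of each operand. It carries the restriction of that mapping to $V_0$. Two vertices are adjacent iff their full mappings are compatible. Two cliques are then compatible iff the unions of their full mappings are. So taking these unions sends the value of each term in the frame onto its value under the assignment, adding multiplicities.

Given a finite frame, take a new variable $?h_v$ for each vertex and represent $v$ by
$$\mu_v\cup\{?h_v\mapsto0\}\cup\{?h_w\mapsto1 : w\text{ is not adjacent to }v\}.$$
Compatibility of these mappings is adjacency, and different cliques have different unions. So terms evaluate in the same way on both sides. Both constructions preserve separation. □

**Lemma 4.** Suppose a (separated) frame has a match of $m$ whose image is not the image of a match of any of $n_1,\dots,n_k$. Then so does a finite (separated) frame.

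*Proof.* Every satisfiable clique-guarded sentence over a finite relational signature has a finite model ([11]; see also [3, Theorem 1.7]). We need only formulas built from atoms and equalities by Boolean connectives and quantifications $\exists\bar y(\gamma\wedge\psi)$. Here $\gamma$ is the conjunction of all atoms $E(z,z')$ over a set of variables that includes $\bar y$ and the free variables of $\psi$.

Use a binary relation $E$, a unary relation $P_c$ for each $c\in C_0$, and a relation $P_{A,D}$ of arity $1+|D|$ for each relevant sort. A structure defines a frame as follows.

- The vertices are the facts $P_{A,D}(v,(a_x)_{?x\in D})$ whose entries are pairwise $E$-related, loops included.
- Such a fact maps $?x$ to the first $c$ with $P_c(a_x)$. If there is none, it maps $?x$ to an IRI outside $C_0$ reserved for $a_x$.
- Two facts are adjacent if they have the same entry for each shared variable of $V_0$, and all their entries are pairwise $E$-related.

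Every frame arises in this way, up to irrelevant placeholders and renaming of values outside $C_0$. Take its vertices and values as elements. Let $E$ be adjacency on the vertices, and let it relate each value to everything in both directions.

For a monomial $n$, use a first-order variable $v_\ell$ for each leaf and $a_x$ for each $?x\in\mathrm{dom}\,\tau(n)$. Let $\varphi_n$ be the conjunction of

- the atoms $P_{A,D}(v_\ell,(a_x)_{?x\in D})$ for the leaves, and all $E$-atoms on these variables;
- a quantifier-free description of $\tau(n)$;
- a formula $\neg\exists\bar y(\gamma\wedge\varphi_{n'})$ for each guard $(S,t)$ and each $n'\in\mathrm{Mon}(t)$.

In the last item, $\varphi_{n'}$ shares the variables $a_x$ that occur in the atoms of $S$. Its other variables are fresh and form $\bar y$. The formula $\gamma$ relates all variables of $S$ and $n'$. By induction on the size of guard terms, $\varphi_n$ defines the matches of $n$.

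A match of $n_i$ with the same image as a match $h$ of $m$ has the form $h\circ g$, for one of finitely many sort-preserving maps $g$. Equality of the two images is a Boolean combination of equalities between leaf variables of the same sort. So the hypothesis is expressed by a clique-guarded sentence.

Separation is expressed by forbidding adjacent facts $P_{A,D}(v,\dots)$ and $P_{A,D'}(v',\dots)$ with $D\ne D'$ or $v\ne v'$. These sentences are clique-guarded too. A finite model gives the required frame. □

Consequently, an inclusion that fails in a (separated) frame fails under a (separated) assignment.

The next constructions glue cliques along a tree. Each tree node is a finite set of vertices. A child shares some vertices with its parent, and its other vertices are new. Vertices are adjacent iff they occur in a common node.

The nodes containing a given vertex form a subtree, and finitely many pairwise intersecting subtrees have a common node. Hence:

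> **(H)** Every clique lies in a node, and the nodes containing it form a subtree.

### B.3 The Homomorphism Theorem (Theorem 3)

**Lemma 5.**

1. A refuted monomial has no match. If $g$ is a homomorphism from $n$ to $m$ and $h$ is a match of $m$, then $h\circ g$ is a match of $n$.
2. For every unrefuted $m$ there is a frame $G_m$ in which the identity on $L(m)$ is a match of $m$. Every match of a monomial $n$ in $G_m$ with image inside $L(m)$ is a homomorphism from $n$ to $m$.

*Proof.* (1) Use induction on the stages of Definition 3. If $h\circ g$ violated a guard $(S,t)$ of $n$, we would get a match of a product of $m|g(S)$ with a member of $\mathrm{Mon}(t)$. That product was refuted earlier, a contradiction.

If $m$ is refuted through a guard $(S,t)$, then any match of $m$ would therefore have an answer of $t$ inside its own image. This violates the guard.

(2) Build a tree whose nodes are unrefuted monomials, with their leaves as vertices. The top node is $m$. For each node $k$, each nonempty $S\subseteq L(k)$ and each unrefuted product of $k|S$ with a monomial, add that product as a child sharing exactly $S$ with $k$.

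Choose values of type $\tau(m)$ at the top node. At each child, extend the values on $S$ to the child's type. This is possible because there are infinitely many RDF terms.

Neighbouring nodes have the same guards on subsets of their shared vertices. By (H), a guard $(S,t)$ of one node is therefore a guard of every node containing $S$.

We show by induction on the size of $t$ that every guard $(S,t)$ of every node is respected. Suppose $S$ is compatible with the image of a match $g$ of some $n\in\mathrm{Mon}(t)$. By (H), some node $k$ contains both sets, and $(S,t)$ is a guard of $k$.

Since $k$ is unrefuted, $g$ is not a homomorphism into $k$. So $n$ has a guard $(S',t')$ such that $k|g(S')$ does not exclude $t'$. Then $k$ has a child that is a product of $k|g(S')$ with some $n'\in\mathrm{Mon}(t')$.

The guards of $n'$ carry proper subterms of $t$, so they are respected by the induction hypothesis. The new vertices of the child thus form an answer of $t'$ compatible with $g(S')$. This contradicts $g$ being a match.

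So the identity is a match at every node. Finally, let a match $g$ of $n$ have its image in $L(m)$. If $g$ were not a homomorphism, a child of the top node would violate one of its guards in the same way. □

**Proof of Theorem 3(1).** Sufficiency follows from Lemmas 3 and 5(1). For necessity, let $m\in\mathrm{Mon}(s)$ be unrefuted. By Lemmas 3 and 4, the inclusion holds in $G_m$. So $L(m)$ is the image of a match of some $n\in\mathrm{Mon}(t)$. By Lemma 5(2), $n$ covers $m$.

**Proof of Theorem 3(2).** Call two lists *balanced* if, in every finite frame, each clique is the image of equally many matches from each list. By Lemmas 3 and 5(1), bag validity says that the two lists of unrefuted monomials are balanced.

If $m$ and $n$ cover each other, both homomorphisms are bijections. Composition with them injects the matches of either monomial into those of the other and preserves images. So the two monomials contribute equally to every clique. This proves sufficiency.

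For necessity, take balanced lists that are not both empty. Covering is reflexive and transitive on unrefuted monomials: identities and composites of homomorphisms into $m$ are matches in $G_m$, hence homomorphisms. So we can choose an entry $m$ of either list that covers every entry covering it.

In finite frames, every image of a match of $m$ is the image of a match from the other list. By Lemma 4 this also holds in $G_m$. Hence some entry $n$ of the other list covers $m$, and by choice $m$ covers $n$. Deleting both leaves balanced lists, and we conclude by induction. □

### B.4 Membership in ExpTime (Theorems 4 and 5)

**Arbitrary assignments.** Let $N$ be the size of the rule. For a subterm $t$, the list $\mathrm{Mon}(t)$ can be generated in exponential time. Each entry has at most $N$ leaves and at most $N$ guards.

Call a monomial over the placeholders of the rule *small* if

- it has at most $2N$ leaves;
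- each leaf occurs in at most $N$ guards;
- all its guard terms are subterms of the rule.

Small monomials have descriptions of polynomial length. Whether a small $m$ is refuted depends only on products of some $m|g(S)$, which has at most $N$ leaves, with a monomial of a subterm. These products are small again.

So the refuted small monomials can be computed by fixed-point iteration. There are exponentially many rounds, and each tries exponentially many monomials, maps and products. The covering relation between $\mathrm{Mon}(s)$ and $\mathrm{Mon}(t)$ is then found by enumeration.

Theorem 3 now decides validity. For bags, compare the numbers of entries in each class of mutually covering monomials.

**Separated assignments.** We use elimination of states in the style of Pratt [17]. Let $T$ contain the subterms of the $\cup$-free rule $s\equiv t$, together with $a\bowtie b$ and $a\setminus b$ for each subterm $a\rhd b$.

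A *state* consists of a nonempty set $K$ of sorts with distinct placeholders, a type on their variables, and a partial function $M$ from $T$ to nonempty subsets of $K$. We require:

- $M(A)$ is the singleton of the sort for $A$, and is undefined if $K$ has none.
- $M(a\bowtie b)=M(a)\cup M(b)$, defined iff both parts are.
- $M(\sigma_R(a))=M(a)$, defined iff $M(a)$ is defined and the type restricted to it satisfies $R$.
- $M(a\setminus b)$ is undefined or equal to $M(a)$. It is undefined if $M(b)$ is defined.
- $M(a\rhd b)$ is whichever of $M(a\bowtie b)$ and $M(a\setminus b)$ is defined, and is undefined if neither is.

Two states *agree on* a common subset $S$ if their types agree on its variables and their functions have the same values inside $S$ at the same terms.

A state has a *demand* for each $a\setminus b\in T$ with $M(a)$ defined and $M(a\setminus b)$ undefined. The demand is met by a state that agrees with it on $M(a)$ and is defined at $b$. Repeatedly delete states with a demand that no remaining state meets. This takes exponential time. We claim that the rule is valid iff every surviving state has $M(s)=M(t)$, possibly with both undefined.

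In a separated frame, a clique contains at most one answer of each term in $T$. This follows by induction. For $\rhd$, note that a clique cannot contain answers of both $b$ and $a\setminus b$. So each clique determines a state.

A demand of such a state is met by the union of $M(a)$ with a compatible answer of $b$. Hence all these states survive. A clique that distinguishes $s$ from $t$ therefore gives a surviving state with $M(s)\ne M(t)$.

Conversely, start from any surviving state. For each demand attach a surviving state that meets it, sharing the vertices of $M(a)$, and repeat. Choose values as in Lemma 5. The resulting frame is separated.

We show by induction on terms $e\in T$ that a subset $S$ of a node is an answer of $e$ iff $M(e)=S$ at that node. Only $e=a\setminus b$ needs an argument.

- If $M(a\setminus b)=S$, then by (H) and agreement this holds at every node containing $S$. None of these nodes is defined at $b$. By (H), $S$ is compatible with no answer of $b$.
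- If $M(a)=S$ and $M(a\setminus b)$ is undefined, a child supplies a compatible answer of $b$.

So a surviving state with $M(s)\ne M(t)$ gives a separated frame that violates the rule. Lemmas 3 and 4 finish the proof. □

### B.5 Hardness for OPT Alone (Theorems 4 and 5)

Over separated assignments we use the rule $U\rhd p\equiv U$ of Lemma 1. Arbitrary assignments need a different rule. Take a new placeholder $E$, put $V:=U\rhd E$, and consider
$$(V\rhd p)\rhd V\ \equiv\ (V\rhd V)\rhd p.\tag{$*$}$$

**Lemma 6.** If no assignment has a root, then $(*)$ is valid for sets and for bags. If a frame satisfies the hypothesis of Lemma 1(2), then $(*)$ is valid for neither.

*Proof.* Suppose there is no root. By Lemma 1, all answers of $V$ are decided. Split them into $V^+$, those containing an answer of $p$, and $V^-$, those compatible with none. Then $V^+\bowtie V^-$ is empty.

Both outer joins with right operand $V$ in $(*)$ are joins, since each answer of their left operand contains an answer of $V$. So both sides equal
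$$(V\bowtie V\bowtie p)\cup(V^-\bowtie V^-),$$
also with multiplicities.

Now let $\zeta=\{z\}$ satisfy the hypothesis of Lemma 1(2) in a frame, and let $P$ be an answer of $p$ compatible with it. We may assume that there are no $E$-vertices.

Replace each vertex $v$ by two copies $v_0,v_1$, where copies are adjacent iff the originals are. By induction on guard terms, a map is a match in the new frame iff its projection is a match in the old one. So $\{z_0\}$ is an answer of $U$, and the disjoint copies $P_0,P_1$ are answers of $p$.

Add $E$-vertices $e_0,e_1$ carrying the empty mapping. Make them adjacent to each other and to $z_0$, and make $e_i$ adjacent to the vertices of $P_i$. Put $K:=\{z_0,e_0,e_1\}$.

The clique $K$ is an answer of $V\bowtie V$. No vertex outside $K$ is adjacent to all of it, and $p$ mentions neither $Z$ nor $E$. So $K$ is an answer of the right side of $(*)$.

To be an answer of the left side, $K$ would have to contain an answer of $V\setminus p$. But the answers of $V$ inside $K$ are $\{z_0,e_0\}$ and $\{z_0,e_1\}$, which are compatible with $P_0$ and $P_1$, respectively. Thus $(*)$ fails in a frame. By Lemmas 3 and 4 it fails for sets, and hence for bags. □

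**The reduction.** Acceptance by alternating machines in polynomial space is ExpTime-hard [4]. Write configurations as words $c$ of length $n$, with the state recorded in the head cell. Assume that the head moves at every step and avoids the two border cells.

The machine is then described by polynomially many *transitions* $(\alpha;\beta_1,\dots,\beta_r)$ with $r\ge0$. Here $\alpha$ and the $\beta_k$ assign symbols to the same three consecutive cells, and $\beta_k\ne\alpha$. An existential state gives one transition per move, a universal state gives one listing all moves, and an accepting state gives one with $r=0$.

The accepting configurations form the least set that contains $c$ whenever, for some transition, $\alpha\subseteq c$ and all updates $c[\beta_k]$ are accepting. Let $c_0$ be the initial configuration.

Use placeholders $Z,F,X_i,Q_{i,a}$ for cells $i$ and symbols $a$. Put $\mathit{cell}_{i,a}:=X_i\rhd Q_{i,a}$. For a nonempty partial configuration $\beta$ with first cell $i$ and remainder $\beta'$, put
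$$\langle\beta\rangle:=\mathit{cell}_{i,\beta(i)}\rhd\langle\beta'\rangle,$$
omitting the right operand if $\beta'$ is empty. The start term is $p:=\langle c_0\rangle$. The constraints are the following.

- **(M1)** $\mathrm{ban}(Q_{i,a})$ for all $i,a$.
- **(M2)** $\mathrm{tot}(\mathit{cell}_{i,a},\langle\beta'\rangle)$ for each subterm $\mathit{cell}_{i,a}\rhd\langle\beta'\rangle$ of $\langle c_0\rangle$ or of a term $\langle\alpha\rangle$ or $\langle\beta_k\rangle$ of a transition.
- **(M3)** For each transition, with $j_1,\dots,j_l$ the cells outside its window,
$$\langle\alpha\rangle\rhd\big(Z\rhd X_{j_1}\rhd\dots\rhd X_{j_l}\rhd\langle\beta_1\rangle\rhd\dots\rhd\langle\beta_r\rangle\big).$$

Both resulting rules have polynomial size. Suppose no answer of (M1) or (M2) contains a given answer $\zeta$ of $Z$. Then Lemma 2 gives, for all terms $\langle\beta\rangle$ in use:

> **(†)** Each answer of $\langle\beta\rangle$ compatible with $\zeta$ is a union of answers of $X_i\setminus Q_{i,\beta(i)}$, one for each cell $i$ of $\beta$.

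**If $c_0$ is accepting, both rules are valid over their respective classes.** Suppose some assignment has a root $\zeta$. Call $c$ *present* if there are answers $\xi_i$ of $X_i\setminus Q_{i,c(i)}$, for all $i$, compatible with each other and with $\zeta$. By (†), $c_0$ is present.

We show by induction on acceptance that no accepting configuration is present. Let $c$ be present and accepted through $(\alpha;\beta_1,\dots,\beta_r)$. Put $\kappa:=\zeta\cup\xi_{j_1}\cup\dots\cup\xi_{j_l}$.

If $\kappa$ were compatible with an answer of $\langle\beta_k\rangle$, then $c[\beta_k]$ would be present by (†), contrary to the induction hypothesis. So $\kappa$ is an answer of the bracketed term in (M3). The remaining $\xi_i$ form a compatible answer of $\langle\alpha\rangle$. Thus (M3) has an answer containing $\zeta$, a contradiction.

Hence no assignment has a root, and Lemmas 1 and 6 apply.

**If $c_0$ is not accepting, both rules fail.** Build a tree of non-accepting configurations, starting from $c_0$. A node for $c$ has one $X_i$-vertex for each cell $i$, to which we attach the symbol $c(i)$.

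For each transition with $\alpha\subseteq c$, choose $k$ such that $c[\beta_k]$ is not accepting. Add a child for $c[\beta_k]$ that shares the vertices outside the window. Then add the following vertices.

- A $Z$-vertex $z$, adjacent only to itself and the cell vertices.
- An $F$-vertex, adjacent to everything except $z$.
- For each $i,a$, a $Q_{i,a}$-vertex adjacent to everything except $z$ and the $X_i$-vertices with symbol $a$.

This frame is separated. We check that no constraint has an answer containing $z$. For (M1) this is immediate.

For (M2), take a node for $c$, together with the $F$-vertex and all $Q_{i,a}$-vertices with $a\ne c(i)$. This clique contains an answer of every $\mathit{cell}_{i,a}$, and hence of every $\langle\beta'\rangle\rhd F$. So each cell vertex is compatible with an answer of $\langle\beta'\rangle\rhd F$. All answers of that term contain the $F$-vertex. Consequently every answer of $\mathit{cell}_{i,a}\rhd(\langle\beta'\rangle\rhd F)$ contains a $Q$-vertex or the $F$-vertex, and is incompatible with $z$. In particular, (†) holds for $\{z\}$.

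For (M3), suppose an answer contains $z$. Its other vertices are cell vertices, and by (H) they lie in a node, say for $c$. By (†), $\alpha\subseteq c$.

By (H) again, every answer of $Z\rhd X_{j_1}\rhd\dots\rhd X_{j_l}$ has a vertex for each of these placeholders. So the answer used here consists of $z$ and the node's vertices outside the window. The child chosen for this transition makes it compatible with an answer of some $\langle\beta_k\rangle$.

The answer of the bracketed term must therefore contain an answer of some $\langle\beta_{k'}\rangle$. By (†), $\beta_{k'}\subseteq c$. This contradicts $\alpha\subseteq c$ and $\alpha\ne\beta_{k'}$.

Thus, for each constraint $s$, all answers of $s\rhd F$ contain the $F$-vertex and are incompatible with $z$. The top node is an answer of $p$ compatible with $z$, and $\{z\}$ contains no answer of $p$. So the hypothesis of Lemma 1(2) holds.

By Lemmas 1, 3 and 4, $U\rhd p\equiv U$ fails under a separated assignment. By Lemma 6, $(*)$ fails for sets and for bags. This completes the proofs of Theorems 4 and 5. □
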